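# The price of both: the oracle complexity of joint continuous and discrete optimization with submodularity

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A convex submodular loss plus a monotone submodular penalty on the support can be minimized in polynomial time by calling a convex solver inside a submodular minimization routine. We determine, up to a factor $\log n$, the best asymptotic rate at which any first-order method can solve this problem in $n$ variables. We give a deterministic polynomial-time algorithm that reaches accuracy $\varepsilon$ with $O(n^2\log(1/\varepsilon))+\mathrm{poly}(n)$ queries, saving a factor $n$ over the nested approach in the leading term. Conversely, every randomized algorithm needs $\Omega(n^2\log(1/\varepsilon)/\log n)$ queries, even for the $\ell_0$ penalty. At high accuracy, the joint problem therefore costs about as much as $n$ convex problems.**

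## I. Introduction

Many design problems call for two decisions at once: which resources to switch on, and at what level to run them. The cost of making either decision alone has been studied for decades. This paper asks how much more it costs to make both.

On the continuous side, minimizing a convex function of $n$ variables to accuracy $\varepsilon$ takes $\Theta(n\log(1/\varepsilon))$ first-order queries for small $\varepsilon$ [3], [4]. On the discrete side, submodular set functions can be minimized in strongly polynomial time [5], [6]. The best bounds we know on the number of evaluations are quadratic in $n$, up to logarithms [7], [8]; see also [9].

Bunton and Tabuada [1], [2] joined these settings in the problem

$$\underset{x\in[0,1]^n}{\text{minimize}}\ f(x)+g(\operatorname{supp}x), \tag{P}$$

where $f$ is convex and submodular and $g$ is monotone and submodular. (We bound the domain so that oracle complexity is defined.) An example is $\ell_0$-penalized nonnegative least squares whose Gram matrix has nonpositive off-diagonal entries [11]. They showed that the optimal cost with support inside a set $S$ is submodular in $S$, so (P) can be solved by nesting two existing algorithms.

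Nesting multiplies the two costs, giving order $n^3\log(1/\varepsilon)$ queries up to logarithms. The authors of [1] identify the inner solves as the bottleneck and raise the possibility of performing them inexactly without losing optimality. Inexact solves come with approximation guarantees [15], and parametric methods accelerate the inner solves for structured losses [12]. Discretization avoids nesting, but its cost is polynomial in $1/\varepsilon$ [13], [14]. Without submodularity, each integer variable essentially doubles the oracle complexity [16]. We know of no earlier lower bound for (P) beyond those for its two halves.

In this paper, we bound the number $Q(n,\varepsilon)$ of queries needed to solve (P) from both sides. For absolute constants $c,C>0$, all large $n$, and all $\varepsilon\le n^{-C}$,

$$c\,\frac{n^2}{\log n}\log\frac1\varepsilon\ \le\ Q(n,\varepsilon)\ \le\ C\,n^2\log\frac1\varepsilon+n^{C}. \tag{1}$$

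The upper bound is attained in deterministic polynomial time, and the lower bound holds for randomized algorithms. The bounds agree up to the factor $\log n$ once $\log(1/\varepsilon)$ exceeds a fixed polynomial in $n$. The leading term is the cost of $O(n)$ convex solves, although every deterministic submodular minimization routine must evaluate $\Omega(n\log n)$ sets in the worst case [10].

The algorithm uses submodularity to share work between convex subproblems. We summarize the near-minimizers of a subproblem by two points, called a *bracket*. A bracket suffices to recover the shape of the sublevel set, however ill-conditioned it is. Moreover, brackets for $O(n)$ sets generate brackets for a whole lattice of near-optimal sets, without any query.

Section II sets up the problem in a more general form, and Section III develops the algorithm. Section IV returns to (P) and proves the lower bound. Section V gives examples and discusses the limits of the results, and Section VI concludes.

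## II. Setting and preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathbf 1_C$ for the indicator vector of $C$, and $\log$ for the binary logarithm. Inequalities, absolute values and the product $\circ$ of vectors are coordinatewise. The join $\vee$ and meet $\wedge$ are the maximum and minimum for vectors, and the union and intersection for sets.

A function $\varphi$ on a lattice is *submodular* if $\varphi(p\vee q)+\varphi(p\wedge q)\le\varphi(p)+\varphi(q)$. If also $\varphi\ge0$, induction gives

$$\varphi(E)\le\varphi(p_1)+\dots+\varphi(p_k) \tag{2}$$

for every expression $E$ formed by meets and joins from $p_1,\dots,p_k$, listed with multiplicity.

*Problem 1:* Given $F:[0,1]^d\times2^{[n]}\to\mathbb R$ and $\varepsilon\in(0,1/2)$, find $(x,S)$ with $F(x,S)\le F^*+\varepsilon$, where $F^*=\min F$. A *query* returns $F(x,S)$ and one subgradient of $F(\cdot,S)$ at $x$.

*Assumptions:*

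1. $F$ is submodular on the product lattice;
2. $F(\cdot,S)$ is convex for every $S$;
3. $|F|\le1$, and $F(\cdot,S)$ is $1$-Lipschitz in the $\ell_\infty$ norm.

Running time counts unit-cost operations on real numbers. We define

$$H(S)=\min_xF(x,S),\qquad h(S)=H(S)-F^*,\qquad \varphi_S(x)=F(x,S)-H(S).$$

The function $H$ is submodular [17, Thm. 2.7.6]. Hence (2) applies to $h$, to each $\varphi_S$, and to $F-F^*$.

A *ring family* is a nonempty family of subsets of $[n]$ closed under union and intersection. A set $S$ *realizes* a pair $(j,k)\in\{0,\dots,n\}^2$ if $j\in S\cup\{0\}$ and $k\notin S$. Suppose that for each pair realized by $S$ we have a set $W_{jk}$ realizing it. Then

$$S=\bigcup_{j\in S\cup\{0\}}\ \bigcap_{k\in\{0,\dots,n\}\setminus S}W_{jk}. \tag{3}$$

A ring family is therefore determined by the pairs its members realize, and we store it in that form.

We use two published results.

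*Fact 1 (submodular minimization [5], [6]):* A submodular function on a ring family in $2^{[n]}$ can be minimized exactly with $\mathrm{poly}(n)$ evaluations and operations.

*Fact 2 (cutting planes [4]):* Let $\Omega\subset\mathbb R^k$ be an explicit full-dimensional rational polytope, and let $\Theta:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ be convex. Suppose that at any point we can obtain either the value and a subgradient of $\Theta$, or a hyperplane separating the point from its domain. If $\Omega\cap\{\Theta\le c\}$ contains a translate of $\theta\Omega$, where $0<\theta\le1/2$, then $O(k\log(k/\theta))$ such steps find a point with $\Theta\le c$, in polynomial time.

For this form of Fact 2, put $\Omega$ in well-rounded position by an affine map and return the best point queried. The value $c$ need not be known.

## III. Sharing work across two lattices

We first show how information passes between subproblems and how it restarts a convex solver. We then bound how often the discrete problem must be revisited.

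### A. Brackets

Let $\delta>0$ and $\rho\ge1$. A *$(\delta,\rho)$-bracket* for $S$ is a pair $a,b\in[0,1]^d$, with $a_i<b_i$ for all $i$, such that $\varphi_S(a),\varphi_S(b)\le\rho\delta$ and

$$|y-a|\le\rho\left(1+\frac{\varphi_S(y)}{\delta}\right)(b-a)\quad\text{for all }y\in[0,1]^d. \tag{4}$$

The *landmarks* of a ring family $\mathcal R$ are the following sets, where they exist:

- the members of one maximal chain $C_0\subset\dots\subset C_m$ of $\mathcal R$;
- for each $j$, the smallest member $J_j$ containing $j$;
- for each $j$, the largest member $M_j$ omitting $j$.

There are at most $3n+1$ landmarks.

**Lemma 3.1:** Suppose that $h\le\delta$ on $\mathcal R$ and that we have a $(\delta,\rho)$-bracket $(a^T,b^T)$ for every landmark $T$. Then a $(\delta,6n\rho^2)$-bracket for any $S\in\mathcal R$ can be computed without queries.

*Proof:* Let $\mathcal J=\{C_0\}\cup\{J_j:j\in S\}$ and $\mathcal M=\{C_m\}\cup\{M_j:j\in[n]\setminus S\}$. The union of $\mathcal J$ and the intersection of $\mathcal M$ both equal $S$. Set

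$$p=\bigvee_{T\in\mathcal J}a^T,\quad p'=\bigvee_{T\in\mathcal J}b^T,\quad q=\bigwedge_{T\in\mathcal M}a^T,\quad q'=\bigwedge_{T\in\mathcal M}b^T,$$

and take $a=p\wedge q$ and $b=p'\vee q'$. At each of $(a^T,T)$ and $(b^T,T)$ we have $F-F^*\le2\rho\delta$. By (2),

$$\varphi_S(a),\ \varphi_S(b)\le2(n+2)\rho\delta\le6n\rho^2\delta.$$

Fix $y$ and a coordinate $i$, and put $\kappa=1+\varphi_S(y)/\delta$. Choose $T\in\mathcal J$ with $a^T_i=p_i$. Then

$$0<b^T_i-a^T_i\le p'_i-p_i\le b_i-a_i.$$

Since $(y,S)\wedge(a^T,T)=(y\wedge a^T,T)$, inequality (2) gives $\varphi_T(y\wedge a^T)\le\varphi_S(y)+\delta+2\rho\delta$. Applying (4) for $T$ to this point yields

$$y_i\ge(y\wedge a^T)_i\ge a^T_i-4\rho^2\kappa\,(b^T_i-a^T_i)\ge a_i-4\rho^2\kappa\,(b_i-a_i).$$

For the other direction, choose $T\in\mathcal M$ with $b^T_i=q'_i$. Then $b^T_i-a^T_i\le q'_i-q_i\le b_i-a_i$. The same argument applied to $y\vee b^T$ gives $y_i\le b_i+4\rho^2\kappa(b_i-a_i)$. Thus $|y_i-a_i|\le5\rho^2\kappa(b_i-a_i)$. ■

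### B. Restarting a convex solver

A bracket locates a sublevel set inside a box. This alone does not give a good restart, because the set may be exponentially thinner than the box in oblique directions. We next find those directions by submodular minimization.

Given a $(\delta,\rho)$-bracket $(a,b)$ for $S$, put $D=\rho\delta$ and

$$\psi(\tau)=\varphi_S\left(\frac{a+b}2+\tau\circ\frac{b-a}2\right),$$

with $\psi=+\infty$ when the argument leaves $[0,1]^d$. The function $\psi$ is nonnegative, convex and submodular, and $\psi(t\mathbf 1)\le D$ for $|t|\le1$. Queries reveal $\psi$ up to an additive constant.

The next lemma is an approximate version of the description of sublattices by their two-dimensional projections [18], and of $L^\natural$-convex sets by difference constraints [19].

**Lemma 3.2:** Let $\delta\le2$. With $\mathrm{poly}(d)\log\log(8/\delta)$ queries we can find powers of two $s_{ik}\in[\delta/2,1]$ such that the polytope

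$$P=\{\tau:\ \|\tau\|_\infty\le1,\ \ \tau_i-\tau_k\le s_{ik}\text{ for all }i\ne k\}$$

satisfies

$$\tau\in P\ \Rightarrow\ \psi(\tau/2)\le2d^2D,\qquad\quad \psi(\tau)\le D\ \Rightarrow\ \tau\in20d\rho^2P. \tag{5}$$

*Proof:* Let $s_{ik}$ be the largest $s\in\{1,\frac12,\frac14,\dots\}$ for which

$$\min\{\psi(s\mathbf 1_C):\ i\in C,\ k\notin C\}\le\psi(0)+2D. \tag{6}$$

Let $C_{ik}$ attain the minimum at $s=s_{ik}$. The function $C\mapsto\psi(s\mathbf 1_C)$ is submodular, so Fact 1 tests (6). By convexity, (6) remains true when $s$ decreases. By Assumption 3, it holds for $s\le\delta$. Binary search on the exponent of $s$ gives the query bound.

For the first implication, take $\tau\in P$. For each pair of distinct indices, ordered so that $\tau_i\ge\tau_k$, define

$$v^{ik}=v^{ki}=\tfrac12\tau_k\mathbf 1+\tfrac12(\tau_i-\tau_k)\mathbf 1_{C_{ik}},$$

and let $v^{ii}=\frac12\tau_i\mathbf 1$. Convexity gives $\psi(v^{ik})\le\frac12D+\frac32D=2D$. The point $v^{ik}$ agrees with $\tau/2$ in coordinates $i$ and $k$, so $\tau/2=\bigvee_i\bigwedge_kv^{ik}$. The claim follows from (2).

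For the second implication, let $\psi(\tau)\le D$. By (4), $\|\tau\|_\infty\le1+2\rho(1+\rho)\le5\rho^2$. Hence $\sigma=\tau/(5\rho^2)$ satisfies $\|\sigma\|_\infty\le1$ and $\psi(\sigma)\le D$.

Suppose that $\sigma_i>\sigma_k$. Among the entries of $\sigma$ in $[\sigma_k,\sigma_i]$, there are consecutive values $t$ and $t+\gamma$ with $\gamma\ge(\sigma_i-\sigma_k)/d$. The set $C=\{l:\sigma_l\ge t+\gamma\}$ contains $i$ and omits $k$. By (2), $\psi$ is at most $3D$ at

$$(\sigma\vee t\mathbf 1)\wedge(t+\gamma)\mathbf 1=t\mathbf 1+\gamma\mathbf 1_C.$$

Averaging this point with $-t\mathbf 1$ gives $\psi(\frac\gamma2\mathbf 1_C)\le2D$. Therefore $s_{ik}\ge\gamma/4$, and $\sigma\in4dP$. ■

We can now sharpen a bracket at a cost governed by the number of new bits of accuracy. Put $\rho_0=63d$.

**Lemma 3.3:** Let $0<\mu\le\delta\le2$ and $\rho\ge4d$. From a $(\delta,\rho)$-bracket for $S$, we can compute a $(\mu,\rho_0)$-bracket for $S$ in polynomial time with

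$$O\big(d\log(\rho\delta/\mu)\big)+\mathrm{poly}(d)\log\log(8/\delta)$$

queries.

*Proof:* Consider the convex function

$$\Theta(\alpha,\beta)=\psi(\alpha)+\psi(\beta)-\mu\sum_{i=1}^d\ln(\beta_i-\alpha_i),$$

with minimum $\Theta^*$. Let $y^*$ minimize $\psi$, so that $\psi(y^*)=0$.

We first show that any pair with $\Theta(\alpha,\beta)\le\Theta^*+\mu$ gives the required bracket. Moving both points halfway to $y^*$ at least halves their $\psi$-values and raises the last term by $\mu d\ln2$. Hence

$$\psi(\alpha)+\psi(\beta)\le2\mu(1+d\ln2)\le4d\mu. \tag{7}$$

If $\psi(y)\le\mu$, replacing $(\alpha,\beta)$ by $(\alpha\wedge y,\beta\vee y)$ raises the first two terms by at most $2\mu$, by (2). No width $\beta_i-\alpha_i$ decreases, so none can grow by a factor above $e^3<21$. Thus $|y-\alpha|\le21(\beta-\alpha)$.

For a general $y$, put $\kappa=1+\psi(y)/\mu$ and apply this bound to $y^*$ and to $y^*+(y-y^*)/\kappa$. We obtain $|y-\alpha|\le63\kappa(\beta-\alpha)$. In the original coordinates, this and (7) define a $(\mu,\rho_0)$-bracket.

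It remains to find such a pair. Take $P$ from Lemma 3.2 and set $\Omega=20d\rho^2(P\times P)$. Since $4d\mu\le D$, (5) and (7) place a minimizer $z^*$ of $\Theta$ in $\Omega$. The set

$$\mathcal B=(-\tfrac14\mathbf 1,\tfrac14\mathbf 1)+\tfrac18(P\times P)$$

lies in $\frac12(P\times P)$. Its points have positive widths and satisfy $\psi(\alpha)+\psi(\beta)\le4d^2D$.

Let $\theta=\mu/(8d^2D)$. On $(1-\theta)z^*+\theta\mathcal B\subseteq\Omega$, every width is at least $1-\theta$ times its value at $z^*$. On this set, therefore,

$$\Theta\le\Theta^*+4\theta d^2D-\mu d\ln(1-\theta)\le\Theta^*+\mu.$$

The set is a translate of $\frac{\theta}{160d\rho^2}\Omega$. Fact 2 now gives the result, with at most two queries per step. ■

### C. Tracking the near-optimal sets

As in strongly polynomial algorithms for submodular minimization [6], [7], we maintain a shrinking ring family containing every minimizer of $H$. Its landmarks tell us when it has to shrink.

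**Lemma 3.4:** Let $\mathcal R$ contain a minimizer of $H$. If the values of $H$ at the landmarks differ by at most $\omega$, then $h\le(n+1)^2\omega$ on $\mathcal R$.

*Proof:* Let $S\in\mathcal R$ be a minimizer. By maximality of the chain, each block $C_k\setminus C_{k-1}$ is contained in $S$ or disjoint from it. Telescoping along the sets $S\cap C_k$ and using submodularity gives

$$H(S)-H(C_0)\ge\sum_{k:\ C_k\setminus C_{k-1}\subseteq S}\big(H(C_k)-H(C_{k-1})\big)\ge-n\omega.$$

Thus $h\le(n+1)\omega$ at every landmark. Each member of $\mathcal R$ is a union of at most $n+1$ landmarks, so (2) finishes the proof. ■

**Lemma 3.5:** Let $\mathcal R$ contain every minimizer of $H$, let $\zeta>0$, and put $\eta=\zeta/(2(n+1)^4)$. Suppose that $H\le\tilde H\le H+\eta$ on $\mathcal R$. With $\mathrm{poly}(n)$ evaluations of $\tilde H$, we can find a ring family $\mathcal R'\subseteq\mathcal R$ that contains every minimizer of $H$ and on which $h\le\zeta$.

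*Proof:* We use the standard device of absorbing errors in a concave function of cardinality. Let $G(S)=\tilde H(S)+\eta|S|(n-|S|)$. For incomparable $S,T$, the added term has submodular slack $2\eta|S\setminus T||T\setminus S|\ge2\eta$. Hence $G$ is submodular. Also $H\le G\le H+\nu$, where $\nu=(n+1)^2\eta$.

For each pair $(j,k)$ realized in $\mathcal R$, use Fact 1 to find a member $W_{jk}$ minimizing $G$ among those that realize it. Call the pair *live* if $G(W_{jk})\le\min_{\mathcal R}G+\nu$. Let $\mathcal R'$ consist of the sets realizing only live pairs.

Every minimizer of $H$ lies in $\mathcal R'$. A pair realized by $S\cup T$ or $S\cap T$ is realized by $S$ or $T$, so $\mathcal R'$ is a ring family. Finally, $h(W_{jk})\le2\nu$ for each live pair. By (3) and (2), every $S\in\mathcal R'$ lies in $\mathcal R$ and has $h(S)\le2(n+1)^2\nu=\zeta$. ■

### D. The algorithm

We now combine the lemmas. Most of the work refines the landmarks. The full discrete problem is revisited only when their values separate, which happens a number of times independent of $\varepsilon$.

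**Theorem 3.6:** Under Assumptions 1–3, Problem 1 can be solved deterministically with

$$O\big(nd\log(1/\varepsilon)\big)+\mathrm{poly}(n,d)$$

queries, in time polynomial in $n$, $d$ and $\log(1/\varepsilon)$.

*Proof:* We maintain a scale $\delta$ and a ring family $\mathcal R$ such that:

- $\mathcal R$ contains every minimizer of $H$;
- $h\le\delta$ on $\mathcal R$;
- every landmark has a known $(\delta,\rho_0)$-bracket.

Initially $\delta=2$, $\mathcal R=2^{[n]}$, and all brackets are $(\mathbf 0,\mathbf 1)$. Once $\delta\le\varepsilon/(2\rho_0)$, we return $(a^T,T)$ for any landmark $T$. Its error is at most $(\rho_0+1)\delta\le\varepsilon$.

For $S\in\mathcal R$ and $\mu\le\delta$, a *call* applies Lemmas 3.1 and 3.3 to obtain a $(\mu,\rho_0)$-bracket $(a,b)$ for $S$. It also gives the estimate $F(a,S)\in[H(S),H(S)+\rho_0\mu]$.

Put $L=\log(1/\varepsilon)$. Let $Z=\mathrm{poly}(d)\log(2+L)$ bound the second term in Lemma 3.3 at all scales used, and let $K=\lceil Z/d+\log(2nd)\rceil$. A stage passes from $\delta$ to $\delta'=2^{-K}\delta$ as follows. All its calls use the family and brackets held at its start.

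1. Estimate $H$ at every landmark to within $\zeta=\delta'/(3(n+1)^2)$.
2. If the estimates differ by at most $2\zeta$, set $\mathcal R'=\mathcal R$. Otherwise obtain $\mathcal R'$ from Lemma 3.5, evaluating $\tilde H$ by calls.
3. Compute $(\delta',\rho_0)$-brackets for the landmarks of $\mathcal R'$.

In the first case of step 2, the true values differ by at most $3\zeta$, so Lemma 3.4 gives $h\le\delta'$ on $\mathcal R'$. In the second case, Lemma 3.5 gives $h\le\zeta\le\delta'$ on $\mathcal R'$. The invariants are preserved.

In the second case, some landmark has $h>\zeta$ and is removed. The number of realized pairs then drops, so this case occurs at most $(n+1)^2$ times. These stages make $\mathrm{poly}(n)$ calls in total, and every other stage makes $O(n)$ calls.

Each call has $\delta/\mu\le2^K\mathrm{poly}(n,d)$ and so costs $O(dK)$ queries. There are at most $1+\log(4\rho_0/\varepsilon)/K$ stages. The total number of queries is

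$$O(ndL)+\mathrm{poly}(n,d)\log(2+L).$$

The inequality $q\log(2+L)\le q\log q+2+L$, valid for $q\ge1$, gives the stated bound. ■

## IV. The case of support penalties

We now return to (P), normalized so that $|f|,|g|\le1$ and $f$ is $1$-Lipschitz in the $\ell_\infty$ norm. A query returns a value and a subgradient of $f$, or a value of $g$.

### A. The upper bound

**Corollary 4.1:** Problem (P) can be solved to accuracy $\varepsilon$ in deterministic polynomial time with $O(n^2\log(1/\varepsilon))+\mathrm{poly}(n)$ queries.

*Proof:* Define

$$F(x,S)=\frac1{n+2}\Big(f(x)+g(S)+\sum_{i\notin S}x_i\Big).$$

This function satisfies Assumptions 1–3 with $d=n$, and $(n+2)F(x,\operatorname{supp}x)$ is the objective of (P). Conversely, zeroing the coordinates of $x$ outside $S$ gives a point with objective at most $(n+2)F(x,S)$, because $f$ is Lipschitz and $g$ is monotone. Apply Theorem 3.6 with accuracy $\varepsilon/(n+2)$. ■

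### B. A hard family

We place about $n/2$ independent convex problems on the same variables, in different ranges of values. The $\ell_0$ penalty makes their optimal costs almost equal. The nested intervals follow the classical convex lower bounds [3], [20], and the use of independent problems on discrete fibers follows [16]. The new requirement is that everything form one convex submodular function.

Let $r=\lfloor n/2\rfloor$ and $p=n-r$, and write $x=(y,t,z)\in\mathbb R^p\times\mathbb R\times\mathbb R^{r-1}$. We work on $[0,4r]^n$ and rescale at the end. Put $\lambda=16r$ and define *levels* by

$$t_1=2,\qquad t_{j+1}=t_j+\frac{\lambda}{8r-4j}\quad(1\le j<r).$$

Consecutive levels are between $2$ and $4$ apart.

To each binary word $v$, assign an interval $I_v=[l_v,u_v]$. The empty word receives $[0,1]$, and $I_{v0},I_{v1}$ are the second and fourth fifths of $I_v$.

An instance assigns a word $w_{ji}$ of length $\ell$ to each *cell* $(j,i)\in[r]\times[p]$, and *marks* some cells. Write $w^-$ for $w$ without its last letter. With $s=y_i-t_j$, cell $(j,i)$ has these affine pieces:

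- for each prefix $v$ of $w_{ji}$, a rising piece $10^{-|v|}(s-u_v)$ and a falling piece $10^{-|v|}(l_v-s)$, both labeled $v$;
- if the cell is marked, an extra rising piece $10^{-\ell-1}(s-l_{w_{ji}^-})$, labeled $w_{ji}^-$.

Let $\Phi_j(y)$ be the maximum of $0$ and all rising pieces at level $j$. Define $\Psi_j(y)$ in the same way from the falling pieces. With the convention $z_r=0$, set

$$
\begin{aligned}
f(x)={}&\sum_{j=1}^r\Big(\max\{\Phi_j(y),2(t-t_j)\}+\max\{\Psi_j(y),2(t_j-t)\}\Big)-6rt\\
&+12r\sum_{j=1}^r(t-t_j-z_j)_++\lambda(1-t)_++\lambda\sum_{i=1}^p(1-y_i)_+ .
\end{aligned}
$$

The oracle chooses a winner in each maximum, breaking ties by a fixed order on all possible pieces. It returns the resulting value and gradient.

**Lemma 4.2:** The function $f$ is convex and submodular. Suppose that level $k$ has no marked cell and every other level has one. If $x$ minimizes $f(x)+\lambda\|x\|_0$ with error less than $\gamma=50^{-\ell}/10$, then the level nearest to $t$ is $t_k$.

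*Proof:* Convexity is immediate. A maximum $m$ of nondecreasing univariate functions is submodular, since $m(x\vee x')=\max\{m(x),m(x')\}$ and $m(x\wedge x')\le\min\{m(x),m(x')\}$. The same holds for nonincreasing functions, with the lattice operations exchanged. The remaining terms are univariate or are convex functions of a difference, so $f$ is submodular.

Let $V(t)=2\sum_j|t-t_j|-6rt$ and

$$E(t)=V(t)+\sum_{j<r}\min\{\lambda,12r(t-t_j)_+\}+12r(t-t_r)_+ .$$

On $[t_j,t_{j+1}]$, the slope of $V$ is $-\sigma_j$, where $\sigma_j=8r-4j\in[4r,8r]$. Thus $V$ drops by $\lambda$ between levels, and $E$ has the same value $E_0$ at all levels. On this interval,

$$E(t)-E_0=\min\{\sigma_j(t_{j+1}-t),\ (12r-\sigma_j)(t-t_j)\}.$$

Outside $[t_1,t_r]$, the function $E$ grows at rate $8r$. Hence $E(t)\ge E_0+4r|t-t_j|$ whenever $t_j$ is a level nearest to $t$.

Each of $t,y_1,\dots,y_p$ pays at least $\lambda$ through its hinge term and the $\ell_0$ penalty together. Bound the two maxima at level $j$ below by $\Phi_j+\Psi_j$, and those at each other level $j'$ by $2|t-t_{j'}|$. This gives

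$$f(x)+\lambda\|x\|_0\ge E_0+(p+1)\lambda+(4r-2)|t-t_j|+\Phi_j(y)+\Psi_j(y). \tag{8}$$

If level $j$ has a marked cell with word $w$, then $\Phi_j+\Psi_j\ge10^{-\ell-1}(l_w-l_{w^-})\ge\gamma$ everywhere.

It remains to attain the value $E_0+(p+1)\lambda$. Take $t=t_k$ and $y_i\in t_k+I_{w_{ki}}$, with $z_j=t$ for $j<k$ and $z_j=0$ otherwise. Then $\Phi_k=\Psi_k=0$. For $j<k$, we have $\Psi_j=0$ and $\Phi_j\le t_k+1-t_j\le2(t_k-t_j)$. The case $j>k$ is symmetric. The objective at this point is therefore $E_0+(p+1)\lambda$. ■

Say that a query *touches* cell $(j,i)$ if $y_i-t_j\in I_{w_{ji}^-}$. The next lemma limits what one query reveals.

**Lemma 4.3:** At any query, the following hold.

1. For at most one $j$ does the winner of $\Phi_j$ have a nonempty label. The same is true for the $\Psi_j$.
2. An extra piece can win only if its cell is touched.
3. If a winner belongs to cell $(j,i)$ and has label $v$ with $|v|\ge2$, then $y_i-t_j\in I_{v^{--}}$.

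*Proof:* Let $\bar s=\max_iy_i-t_j$. If $\bar s<0$, all rising pieces at level $j$ are negative. If $\bar s\ge2$, a piece with empty label has value $\bar s-1$, while those with nonempty labels are at most $\bar s/10$. At most one level has $0\le\bar s<2$. The falling pieces are symmetric, which proves the first claim.

For a marked cell with word $w$, the extra piece is negative to the left of $I_{w^-}$. To the right of that interval, $s-l_{w^-}\le5(s-u_w)$, so the rising piece labeled $w$ is strictly larger. This proves the second claim, and the third for extra pieces.

An ordinary rising piece labeled $v$ is negative to the left of $I_{v^{--}}$. To the right of that interval, $s-u_v\le2(s-u_{v^-})$, so the piece labeled $v^-$ is strictly larger. The falling pieces are again symmetric. ■

### C. The lower bound

**Theorem 4.4:** There are constants $c,C>0$ such that the following holds for $n\ge C$ and $\varepsilon\le n^{-C}$. Every randomized algorithm that solves (P) to accuracy $\varepsilon$ with probability at least $1/2$ needs at least

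$$c\,n^2\log(1/\varepsilon)/\log n$$

queries in the worst case. This holds even when $g$ is a known multiple of the cardinality.

*Proof:* Rescale the domain to $[0,1]^n$ and divide the objective by a fixed polynomial in $n$ to meet the normalization. Choose the largest $\ell$ for which the rescaled gap $\gamma$ exceeds $\varepsilon$. For large $C$, we have $\ell=\Theta(\log(1/\varepsilon))$, and $\ell$ exceeds any prescribed multiple of $\log n$. Put

$$B=rp\ell,\qquad T=\lfloor c_0B/\log(4p)\rfloor,\qquad q=rp/100,$$

where $c_0>0$ is a small constant.

Choose the words, indices $i_1,\dots,i_r\in[p]$, and a level $k\in[r]$ independently and uniformly. Mark the cells $(j,i_j)$ for $j\ne k$. By Lemma 4.2, a successful output identifies $k$. By averaging, it suffices to show that a deterministic algorithm with $T$ queries succeeds with probability below $1/2$.

*Step 1: few cells are touched.* Fix the marks. We encode a run by maintaining a disclosed prefix of every word, initially empty. When a winner's label is longer than the disclosed prefix of its cell, we extend that prefix to the label.

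By Lemma 4.3, each query causes at most one rising and one falling extension, at levels determined by the query. An extension is specified by the coordinate $i$, the increase in length, and the last two letters. The query determines all earlier letters. After the extensions, every winner is among the disclosed pieces, so the answer is determined.

The increases in length sum to at most $B$. For small $c_0$, the number of possible query sequences is therefore at most

$$(4p)^{2T}\binom{B+2T}{2T}\le2^{B/800}.$$

A fixed sequence touches each cell with probability at most $T2^{1-\ell}\le2^{-\ell/2}$, independently across cells. It touches at least $q$ cells with probability at most $2^{rp}2^{-\ell q/2}\le2^{-B/400}$. By a union bound, the algorithm touches at least $q$ cells with probability at most $2^{-B/800}$.

*Step 2: few cells do not identify $k$.* Now fix the words, and stop the algorithm just before it would touch more than $q$ cells. By Lemma 4.3, its answers depend on the marks only through the touched cells.

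Consider a reference run in which all $r$ cells $(j,i_j)$ are marked. Inspect its touched cells one at a time. At a level with fewer than $p/2$ previous inspections, an inspection finds the mark with conditional probability at most $2/p$. At most $2q/p$ levels receive $p/2$ or more inspections. The expected number of marks found is thus at most $4q/p=r/25$.

The reference run is independent of $k$. It agrees with the actual run unless it touches $(k,i_k)$, which has probability at most $1/25$. Its output identifies $k$ with probability at most $1/r$.

Together, the two steps bound the success probability by $2^{-B/800}+1/25+1/r<1/2$. ■

Corollary 4.1 and Theorem 4.4 prove (1).

## V. Examples and discussion

### A. Signed and truncated penalties

Problem 1 covers more than support penalties on nonnegative variables. Let each $\ell_i\ge0$ be convex and vanish at some point. Write $\ell_i=\ell_i^++\ell_i^-$ for its nondecreasing and nonincreasing parts on the two sides of that point. Following the sign splitting of [12], the objective $f(x)+\sum_i\min\{\ell_i(x_i),\lambda\}$ is the minimum over $A,N\subseteq[d]$ of

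$$f(x)+\sum_{i\notin A}\ell_i^+(x_i)+\lambda|A|+\sum_{i\in N}\ell_i^-(x_i)+\lambda(d-|N|).$$

This function is jointly submodular and is convex in $x$. After normalization, Theorem 3.6 gives $O(d^2\log(1/\varepsilon))+\mathrm{poly}(d)$ queries for capped $\ell_1$ penalties and for denoising with truncated quadratic data terms. It also covers the $\ell_0$ penalty on signed variables, by taking $\ell_i(s)=M|s|$ with $M$ at least the Lipschitz constant of $f$.

### B. Other discrete lattices

By Birkhoff's theorem, a finite distributive lattice of height $n$ can be represented as a ring family on $n$ elements. Given this representation, we can start the algorithm from that family, and the proof is unchanged. The cost per bit of accuracy is then $O(nd)$. It depends on the height of the discrete lattice, even when the lattice has exponentially many elements.

### C. Discussion

The results address the question in [1] about inexact inner solves. The discrete routine can work with inexact values without discarding any optimal set, and no subproblem has to be solved from scratch to full accuracy. The lower bound limits what any such acceleration can achieve: adding an $\ell_0$ penalty to a convex submodular loss multiplies its worst-case complexity by $\Omega(n/\log n)$.

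The algorithm also adapts to the instance. A ring family of height $m$ has at most $3m+1$ distinct landmarks, so a stage that does not shrink the family costs $O((m+1)d)$ queries per bit. Once only one set remains, the rate is that of a single convex problem.

The upper bound concerns high accuracy. We have not optimized its additive term, which is about $n^{12}$ for (P), up to logarithms, when Fact 1 is implemented as in [8]. It gives no improvement when $\varepsilon$ is only polynomially small. In that range, Theorem 4.4 and the nested approach leave a gap between $n^2$ and $n^3$, up to logarithms.

## VI. Conclusion

We showed that joint continuous and discrete optimization with submodularity costs $n^2$ first-order queries per bit of accuracy asymptotically, up to a factor $\log n$. The lower bound hides a separate convex problem at each set of a chain. The upper bound shows that the whole lattice of supports costs no more per bit than $O(n)$ convex problems, because meets and joins carry the geometry of the subproblems from one set to another.

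Two questions remain open: whether the logarithmic gap can be closed, and whether nearly $n^2$ queries suffice at polynomially small accuracy.
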